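\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{Limits of Mixing Bounds from Subcritical Spectral Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

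\begin{abstract}
If a bounded-degree hardcore model is spectrally independent with constant $\rho/\delta$ whenever its fugacity is lowered by a factor $1-\delta$, then its Glauber dynamics mixes in $O(n^{2+\rho})$ steps. Chen and Jiang improved the mixing time at the uniqueness threshold by optimizing $\rho$ in this implication. We show that $\rho$ cannot be removed from the exponent. For every sufficiently large $\rho$, we construct bipartite graphs of maximum degree at most $18$ that satisfy the hypothesis at fugacity $1$ and have mixing time $n^{\Omega(\rho)}$. Thus $O(1/\delta)$ is the largest growth rate of spectral independence that guarantees polynomial mixing.

For general distributions on $\{0,1\}^n$ and every fixed $\rho\ge2$, we show that the underlying relaxation time bound $O(n^{1+\rho})$ is tight up to one factor of $n$, even under $\ell_\infty$-spectral independence. In particular, some distribution that is not a hardcore model obeys Chen and Jiang's optimal influence bound for degree $\Delta$ and needs $\Omega(n^{2+4/(\Delta-2)})$ steps to mix.
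\end{abstract}

\section{Introduction}

The \emph{hardcore model} on a graph $G$ with \emph{fugacity} $\lambda>0$ is the distribution $\mu_{G,\lambda}$ that gives each independent set $I$ of $G$ probability proportional to $\lambda^{|I|}$. At $\lambda=1$ it is the uniform distribution over independent sets. We identify sets with their indicator vectors.

The usual way to sample from a distribution $\mu$ on $\{0,1\}^n$ is the \emph{Glauber dynamics}, which repeatedly resamples a uniformly random coordinate conditionally on all others. Its mixing time $\Tmix(\mu)$ is the number of steps needed, from the worst initial state, to come within total variation distance $1/4$ of $\mu$. Its relaxation time $\Trel(\mu)$ is the inverse of its spectral gap.

On graphs of maximum degree $\Delta\ge3$, the behavior of this chain changes at the tree-uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. Below the threshold, the method of \emph{spectral independence} gives mixing time $O(n\log n)$ \cite{ALO20,CLV21}. Above it, approximate sampling is intractable unless $\mathsf{NP}=\mathsf{RP}$ \cite{Sly10,SS12}.

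Chen, Chen, Yin, and Zhang \cite{CCYZ25} proved polynomial mixing at the threshold itself, using the localization framework of Chen and Eldan \cite{CE22}. Let us say that $\mu_{G,\lambda}$ has \emph{amplitude} $\rho$ if $\mu_{G,(1-\delta)\lambda}$ is spectrally independent with constant $\rho/\delta$ for every $\delta\in(0,1)$. For fixed degree, fugacity, and $\rho$, their argument gives
\begin{equation}\label{eq:implication}
\text{amplitude }\rho\quad\Longrightarrow\quad \Trel=O(n^{1+\rho})\quad\text{and}\quad\Tmix=O(n^{2+\rho}).
\end{equation}
Chen and Jiang \cite{CJ26} found the optimal $\ell_\infty$-spectral independence constant at every subcritical fugacity. It yields the amplitude
\[
\rho_\Delta:=2+\frac4{\Delta-2}
\]
at $\lambda_c(\Delta)$, and hence mixing time $\tilde O(n^{4+4/(\Delta-2)})$. Tight constants for standard spectral independence were obtained in \cite{CJMYZ26}. Most recently, Ju, Liu, and Yin \cite{JLY26} proved spectral independence of order $\sqrt n$ at criticality. For fixed $\Delta$, they place the worst-case critical mixing time between $\Omega(n^{3/2})$ and $\tilde O(n^{2+1/(\Delta-2)})$.

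In each of these upper bounds, a constant factor in a correlation estimate ends up in the exponent of $n$. The same happens in the bound of Bauerschmidt and Dagallier \cite{BD24} for near-critical Ising models. Critical exponents are not normally expected to depend on amplitudes, so one may hope to strengthen \eqref{eq:implication} to $f(\rho)\,n^{O(1)}$ with a universal exponent. Our main result rules this out.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\rho_0>0$ such that the following holds for all sufficiently large $n$ and all $\rho\in[\rho_0,n^c]$. There is an $n$-vertex bipartite graph $G$ of maximum degree at most $18$ such that:
\begin{enumerate}
\item For every $\delta\in(0,1)$, the distribution $\mu_{G,1-\delta}$ is spectrally independent, under all pinnings, with constant $\rho/\delta$. For $\delta\ge n^{-1/3}$, the constant can be taken to be $\rho_0/\delta$.
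\item Both $\Tmix(\mu_{G,1})$ and $\Trel(\mu_{G,1})$ are at least $n^{c\rho}$.
\end{enumerate}
\end{theorem}

Together with \eqref{eq:implication}, this shows that the worst-case mixing time at a large fixed amplitude $\rho$ is $n^{\Theta(\rho)}$. The best lower bound that we can extract from earlier work is $e^{\Omega(\rho)}n^{3/2}$. It comes from the slightly supercritical instances of \cite[Theorems 1.4 and 1.10]{JLY26}: at fugacity $(1+\varepsilon)\lambda_c(\Delta)$, these have amplitude $O(1+n\varepsilon^2)$ and mixing time $\Omega(n^{3/2})e^{\Omega(n\varepsilon^2)}$.

Theorem~\ref{thm:main} also shows that the rate $1/\delta$ in \eqref{eq:implication} cannot be relaxed by any unbounded factor.

\begin{corollary}\label{cor:dichotomy}
Let $\varrho:(0,1)\to[\rho_0,\infty)$ be non-increasing. Consider the graphs $G$ of maximum degree at most $18$ for which $\mu_{G,1-\delta}$ is spectrally independent with constant $\varrho(\delta)/\delta$ for all $\delta\in(0,1)$. Over this class, $\Tmix(\mu_{G,1})$ is bounded by a polynomial in $|V(G)|$ if and only if $\varrho$ is bounded.
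\end{corollary}

The constant $c$ is small, so Theorem~\ref{thm:main} says nothing at the particular amplitude $\rho_\Delta$. However, the proof of \eqref{eq:implication} applies to any distribution $\mu$ on $\{0,1\}^n$. Lowering the fugacity becomes the tilt
\[
((1-\delta)*\mu)(x)\propto(1-\delta)^{|x|}\mu(x),
\]
and the only further input is fast relaxation at one fixed tilt, for which Dobrushin's condition suffices. If the spectral independence constants are also capped at $O(M)$, the bound becomes $\Trel=O(nM^\rho)$; see Section~\ref{subsec:mixing}. In this generality we locate the exponent to within one.

\begin{theorem}\label{thm:general}
Fix $\rho\ge2$. For all $n\ge20$ and $1\le M\le n/20$, there is a fully supported distribution $\mu$ on $\{0,1\}^n$ such that:
\begin{enumerate}
\item For every $\delta\in(0,1)$, the tilt $(1-\delta)*\mu$ is $\ell_\infty$-spectrally independent with constant
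\[
1+\min\Big\{\rho\,\frac{1-\delta}{\delta},\,M\Big\}\le\min\Big\{\frac\rho\delta,\,M+1\Big\}.
\]
For $\delta\ge\frac{2\rho}{2\rho+1}$, it satisfies Dobrushin's condition with constant $1/2$.
\item Both $\Tmix(\mu)$ and $\Trel(\mu)$ are $\Omega_\rho(nM^{\rho-1})$.
\end{enumerate}
\end{theorem}

For $\rho=\rho_\Delta$, the constant in the first item is at most the exact optimal constant of \cite{CJ26} at every $\delta$ (Lemma~\ref{lem:compare}). Taking $M=n/20$, we see that their influence bound is compatible with mixing time $\Omega(n^{2+4/(\Delta-2)})$. Adding a cap $M=\sqrt n$ still allows mixing time $\Omega(n^{(\rho+1)/2})$, whose exponent exceeds $3/2$ for every $\rho>2$. For example, the upper bound of \cite{JLY26} has the form $\tilde O(nM^\rho)$ with $M=\sqrt n$ and $\rho=2+2/(\Delta-2)$. For these values our distribution needs $\Omega(n^{3/2+1/(\Delta-2)})$ steps. A proof of an $O(n^{3/2})$ bound at criticality must therefore use more than estimates of this kind.

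\begin{remark}
Both theorems limit what can be deduced from spectral independence. Neither improves the $\Omega(n^{3/2})$ lower bound at $\lambda_c(\Delta)$. The fugacity in Theorem~\ref{thm:main} exceeds $\lambda_c(18)$, as it must by the upper bounds above, and the distributions in Theorem~\ref{thm:general} are not hardcore models. We do not know whether Theorem~\ref{thm:main} holds with $\ell_\infty$-spectral independence in place of the standard notion.
\end{remark}

\section{Preliminaries}

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\norm{\cdot}$ for the Euclidean norm and the corresponding operator norm.

\subsection{Spectral independence}

A \emph{pinning} $\tau$ of $\mu$ fixes the values of some coordinates and has positive probability. The resulting conditional law is $\mu^\tau$. For coordinates $i,j$ that are not deterministic under $X\sim\mu$, put
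\[
\Psi_\mu(i,j)=\Pr[X_j=1\mid X_i=1]-\Pr[X_j=1\mid X_i=0]=\frac{\Cov(X_i,X_j)}{\Var(X_i)}.
\]

\begin{definition}[Spectral independence, \cite{ALO20}]
The distribution $\mu$ is \emph{spectrally independent} with constant $K$ if $\lambda_{\max}(\Psi_{\mu^\tau})\le K$ for all pinnings $\tau$. It is \emph{$\ell_\infty$-spectrally independent} with constant $K$ if all absolute row sums of all the matrices $\Psi_{\mu^\tau}$ are at most $K$.
\end{definition}

The second property implies the first. The first is equivalent to
\begin{equation}\label{eq:SI-var}
\Var_{\mu^\tau}\Big(\sum_ia_iX_i\Big)\le K\sum_ia_i^2\Var_{\mu^\tau}(X_i)\qquad\text{for all $\tau$ and all $a\in\mathbb R^n$.}
\end{equation}

\begin{proposition}[{\cite[Theorem 3.1]{CJ26}}]\label{prop:CJ}
Let $G$ have maximum degree at most $\Delta=d+1\ge3$, and let $\lambda=(1-\delta)\lambda_c(\Delta)$ with $\delta\in(0,1)$. Let $\hat x\in(0,1/d)$ solve $\hat x=\lambda(1-\hat x)^{d+1}$. Then $\mu_{G,\lambda}$ is $\ell_\infty$-spectrally independent with constant $\frac{1+\hat x}{1-d\hat x}\le\rho_\Delta/\delta$.
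\end{proposition}

\subsection{Mixing via spectral independence}\label{subsec:mixing}

The following known bound is the one whose tightness we study. Appendix~\ref{app} recalls its proof in this form.

\begin{proposition}[\cite{CE22,CCYZ25}]\label{prop:localization}
Let $\mu$ be a distribution on $\{0,1\}^n$ and let $\theta\in(0,1)$. Suppose that $(1-\delta)*\mu$ is spectrally independent with constant $K(\delta)$ for $0<\delta\le\theta$, and that every pinning of $(1-\theta)*\mu$ has relaxation time at most $2n$. Then
\[
\Trel(\mu)\le2n\exp\Big(\int_0^\theta\frac{K(\delta)}{1-\delta}\,d\delta\Big).
\]
\end{proposition}

By path coupling, the last hypothesis holds when $(1-\theta)*\mu$ satisfies Dobrushin's condition with constant $1/2$. This means that changing one coordinate changes the single-site conditional probabilities of the other coordinates by at most $1/2$ in total. For the hardcore model, $(1-\theta)\lambda\le1/(2\Delta)$ suffices.

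With $K(\delta)=\min\{\rho/\delta,M+1\}$, the proposition gives $\Trel=O_{\rho,\theta}(nM^\rho)$. One can always take $M=n$, and $\Tmix=O(\Trel\log(1/\mu_{\min}))$, where $\mu_{\min}$ is the least positive value of $\mu$. This proves \eqref{eq:implication}.

Our lower bounds use the standard bottleneck inequality.

\begin{fact}[{\cite[Chapters 7 and 13]{LP17}}]\label{fact:bottleneck}
Let $\mu(S)\le1/2$, and let $Q(S)$ be the probability that one step of the stationary Glauber dynamics goes from $S$ to its complement. Then $\Tmix(\mu)$ and $\Trel(\mu)$ are both at least $\mu(S)/(4Q(S))$.
\end{fact}

\subsection{Critical Ising model on regular graphs}

The \emph{Ising model} on a graph $H$ with couplings $(\beta_e)$ and fields $(g_v)$ is the law on $\{\pm1\}^{V(H)}$ proportional to
\[
\exp\Big(\sum_{uv\in E(H)}\beta_{uv}\sigma_u\sigma_v+\sum_vg_v\sigma_v\Big).
\]
We write $\nu_H$ for the model with zero fields and all couplings equal to $\frac12\log2=\artanh\frac13$. This is the critical coupling for degree $4$.

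The \emph{non-backtracking walk} on a $4$-regular graph moves from a directed edge $(u,v)$ to a uniformly random directed edge $(v,x)$ with $x\ne u$. Its transition matrix $P$ is doubly stochastic.

\begin{proposition}[\cite{PS26,LS10}]\label{prop:block}
For every sufficiently large $N$ there is a simple $4$-regular graph $H$ on $N$ vertices such that:
\begin{enumerate}
\item $\nu_H\big(\sum_v\sigma_v\ge N^{3/4}\big)\ge1/5$;
\item for all $t\ge\log^3N$, every entry of $P^t$ is at most $2/(4N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H$ be a uniformly random $4$-regular graph. By Prodromidis and Sly \cite[Theorem 1.1]{PS26}, the law of $N^{-3/4}\sum_v\sigma_v$ under $\nu_H$ converges in probability, in Kolmogorov distance, to the law with density proportional to $e^{-y^4/32}$. Since $\int_0^\infty e^{-y^4/32}dy=32^{1/4}\Gamma(5/4)>2$, the limit gives $[1,\infty)$ mass more than $1/4$.

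By Lubetzky and Sly \cite{LS10}, the non-backtracking walk has mixing time $O(\log N)$ with high probability. By submultiplicativity, its distance from uniform is then at most $1/(4N)$ after $O(\log^2N)$ steps.
\end{proof}

\section{Slow Mixing of the Hardcore Model}

In this section we prove Theorem~\ref{thm:main}. We join critical Ising blocks of geometrically increasing sizes by long paths, and then encode the resulting Ising model by independent sets.

Treating the magnetization of a critical block as a single spin is an idea of Simon and Griffiths \cite{SG73}. Joining random regular gadgets is standard in hardness proofs \cite{Sly10}, and \cite{JLY26} obtains bottlenecks by joining near-critical gadgets of one common size. The new feature here is the use of $\Theta(\log n)$ different sizes. The bottleneck gains from all of them, while at any given $\delta$ the covariance is dominated by one.

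\paragraph{The Ising model.}
Let $N$ be larger than a suitable absolute constant. Let $k\ge1$ be an integer such that
\[
L:=k\lfloor0.01\log_2N\rfloor\le N^{0.01}.
\]
For $i\in[L]$, put $N_i=2^{\lceil i/k\rceil}N\in[N,N^{1.01}]$. Take disjoint graphs $H_i$ from Proposition~\ref{prop:block}, with vertex sets $V_i$ of size $N_i$. We call them \emph{blocks}; there are $k$ of each size. Set
\[
\ell=\lceil0.1\log_3N\rceil,\qquad w=3^{-\ell},\qquad m_{ij}=\Big\lceil\frac{6(N_iN_j)^{1/4}}{Lw}\Big\rceil.
\]
For each ordered pair $(i,j)\in[L]^2$, add $m_{ij}$ \emph{wires}. A wire is a path with $\ell$ edges and new internal vertices, with one end in $V_i$ and the other in $V_j$. When $i=j$, its two ends may coincide. We have
\begin{equation}\label{eq:parameters}
\tfrac13N^{-0.1}\le w\le N^{-0.1},\qquad m_{ij}w\le\frac{7(N_iN_j)^{1/4}}L,
\end{equation}
so each block carries at most $m:=42N^{0.605}$ wire ends. A choice of the ends is \emph{good} if no vertex carries more than two of them. A good choice gives a graph $H$ with maximum degree at most $6$ and at most $2N^{1.02}$ vertices.

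\paragraph{The hardcore model.}
We build $G=G(H)$ as follows.
\begin{itemize}
\item For each vertex $v$ of $H$, of degree $d_v$, take sets $A_v,B_v,D_v$ of sizes $d_v+1,d_v,d_v$. Join every vertex of $B_v$ to every vertex of $A_v\cup D_v$.
\item For each edge $uv$ of $H$, take two \emph{connectors} and join each to all of $A_u\cup A_v$.
\end{itemize}
The graph $G$ is bipartite, with the sets $A_v$ and $D_v$ forming one side. It has maximum degree at most $18$ and at most $50N^{1.02}$ vertices. For an independent set $I$, let $\sigma_v(I)=+1$ if $I$ meets $A_v$, and let $\sigma_v(I)=-1$ otherwise. Define
\[
y_i=N_i^{-3/4}\sum_{v\in V_i}\sigma_v,\qquad Y=\sum_{i=1}^Ly_i,\qquad
\kappa(\delta)=1+\sum_{i=1}^L\min\Big\{\delta\sqrt{N_i},\,\frac1{\delta\sqrt{N_i}}\Big\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C_1$ such that, for every good choice of ends and every $\delta\in(0,1)$, the distribution $\mu_{G,1-\delta}$ is spectrally independent with constant $C_1\kappa(\delta)/\delta$.
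\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For some good choice of ends, $\Tmix(\mu_{G,1})$ and $\Trel(\mu_{G,1})$ are at least $e^L/C$. This remains true after adding isolated vertices to $G$.
\end{theorem}

We first deduce the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho_0=8C_1$, $N=\lfloor n^{0.9}\rfloor$, and $k=\lfloor\rho/\rho_0\rfloor$. If $c\le0.005$ and $n$ is large, then $L\le N^{0.01}$ and $50N^{1.02}\le n$. Add isolated vertices to the graph of Theorem~\ref{thm:lower} until it has $n$ vertices. They contribute only the eigenvalue $1$ to the influence matrices.

The numbers $\delta\sqrt{N_i}$ form a geometric progression of ratio $\sqrt2$, with each term repeated $k$ times. Hence
\[
\kappa(\delta)\le1+\frac{2k}{1-2^{-1/2}}\le8k.
\]
If $\delta\ge n^{-1/3}$, then also $\kappa(\delta)\le1+L/(\delta\sqrt N)\le2$. Theorem~\ref{thm:upper} now gives the first item. Since $L\ge\frac{\rho}{200\rho_0}\log n$, Theorem~\ref{thm:lower} gives the second for a small enough $c$.
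\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $\varrho$ is bounded, apply \eqref{eq:implication}. Otherwise apply Theorem~\ref{thm:main} with $\rho=\min\{\varrho(n^{-1/3}),n^c\}$, which tends to infinity. The resulting graphs belong to the class, because $\rho\le\varrho(\delta)$ for $\delta\le n^{-1/3}$ and $\rho_0\le\varrho(\delta)$ for all $\delta$.
\end{proof}

Here is the intuition for the two bounds. On average, the wires multiply the law of the independent blocks by about $\exp(6Y^2/L)$. The variables $y_i$ therefore behave like a low-temperature Curie--Weiss model on $L$ spins, which has a bottleneck of weight $e^{-\Omega(L)}$.

Now lower the fugacity by a factor $1-\delta$. A block with $\sqrt{N_i}\le1/\delta$ barely notices, and it adds about $\sqrt{N_i}$ to the top eigenvalue of the covariance matrix. A larger block becomes subcritical and responds only weakly to the others. Even if the small blocks are perfectly correlated, their contributions form a geometric series with sum $O(k/\delta)$. The main task is to prove this under arbitrary pinnings without losing a logarithmic factor.

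\subsection{Upper bound}

Fix a good choice of ends and $\delta\in(0,1)$, and write $\kappa=\kappa(\delta)$. Theorem~\ref{thm:upper} will follow from a variance bound for Ising models.

\begin{lemma}\label{lem:variance}
Let $\nu$ be an Ising model on an induced subgraph of $H$, with arbitrary fields and with couplings satisfying
\begin{equation}\label{eq:couplings}
0\le\tanh\beta_e\le\tfrac13\big(1-\tfrac\delta2\big).
\end{equation}
Let $F(\sigma)=\sum_vb_v\sigma_v+\sum_{uv}b_{uv}\sigma_u\sigma_v$, where the sums run over the vertices and edges of this subgraph. Then
\[
\Var_\nu(F)\le\frac{C\kappa}\delta\norm b^2.
\]
\end{lemma}

We bound how far the marginals move under a finite perturbation, and pass from this to an exponential moment and then to the variance. This route, driven by the cubic term of the critical recursion, is that of \cite[Lemmas 2.2 and 2.3]{JLY26}. Their response bound is uniform over vertices. We need a Euclidean bound that distinguishes the scales.

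Fix couplings satisfying \eqref{eq:couplings} on all edges of $H$, and real numbers $b_v,b_e$ on all its vertices and edges. Put
\[
h_v=|b_v|+\sum_{e\ni v}|b_e|,
\]
and assume that $h_v\le1$ for all $v$. An \emph{admissible pair} on $U\subseteq V(H)$ consists of two Ising models on $H[U]$. The first has couplings $\beta_e$, the second has couplings $\beta_e+b_e$, and their fields $g,g'$ are arbitrary subject to
\[
|g_v-g_v'|\le|b_v|+\sum_{u\sim v,\ u\notin U}|b_{uv}|\qquad(v\in U).
\]
Let $\eta_v$ and $\eta'_v$ be the values of $\artanh\E[\sigma_v]$ in the two models. Define the \emph{response} $r(v)$ as the supremum of $\frac12|\eta_v-\eta_v'|$ over all admissible pairs with $v\in U$. For a neighbor $u$ of $v$, define $r(u,v)\le r(v)$ by restricting the supremum to pairs with $u\notin U$.

\begin{lemma}\label{lem:recursion}
Let $\omega(t)=\artanh\big(\frac13(1-\frac\delta2)\tanh t\big)$. All responses lie in $[0,3]$, and
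\begin{equation}\label{eq:recursion}
r(v)\le h_v+\sum_{x\sim v}\omega(r(v,x)),\qquad
r(u,v)\le h_v+\sum_{x\sim v,\ x\ne u}\omega(r(v,x)).
\end{equation}
Moreover, for $0\le t\le3$,
\begin{equation}\label{eq:cubic}
3\omega(t)\le\big(1-\tfrac\delta2\big)t-\tfrac1{108}t^3.
\end{equation}
\end{lemma}

\begin{proof}
We use Weitz's telescoping identity \cite{Wei06}. Take an admissible pair on $U$, and let $x_1,\dots,x_p$ be the neighbors of $v$ in $U$. For $\epsilon\in\{-1,0,1\}^p$, let $Z(\epsilon)$ be the partition function of the first model on $H[U\setminus\{v\}]$, with the field at each $x_j$ increased by $\epsilon_j\beta_{vx_j}$. Then
\[
e^{2\eta_v}=e^{2g_v}\,\frac{Z(1,\dots,1)}{Z(-1,\dots,-1)}.
\]
Changing the signs one at a time gives
\[
\eta_v=g_v+\sum_{j=1}^p\phi(\beta_{vx_j},\zeta_j),\qquad
\phi(\beta,\zeta)=\frac12\log\frac{\cosh(\zeta+\beta)}{\cosh(\zeta-\beta)}=\artanh(\tanh\beta\tanh\zeta).
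\]
Here $\zeta_j$ is $\artanh\E[\sigma_{x_j}]$ in the model with $\epsilon=(1,\dots,1,0,-1,\dots,-1)$, the zero being in position $j$. The second model gives the same identity with quantities $\zeta'_j$. The two models defining $\zeta_j$ and $\zeta_j'$ form an admissible pair on $U\setminus\{v\}$, so $|\zeta_j-\zeta'_j|\le2r(v,x_j)$.

We have $|\partial_\beta\phi|\le1$. For $\beta\ge0$, the derivative $\partial_\zeta\phi$ is even in $\zeta$ and non-increasing in $|\zeta|$. Thus, among intervals of a given length, $\phi(\beta,\cdot)$ increases most over the one centered at zero. It follows that
\[
|\eta_v-\eta_v'|\le h_v+2\sum_j\omega\big(\tfrac12|\zeta_j-\zeta_j'|\big).
\]
This proves \eqref{eq:recursion}, and also $r(v)\le\frac12+6\artanh\frac13<3$.

Let $\omega_0(t)=\artanh(\frac13\tanh t)$. On $[0,3]$ we have $\tanh t\ge t/4$, so
\[
3\omega_0'(t)=\frac{1-\tanh^2t}{1-\frac19\tanh^2t}\le1-\frac89\tanh^2t\le1-\frac{t^2}{18}.
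\]
Hence $3\omega_0(t)\le t-t^3/54$. Convexity of $\artanh$ on $[0,1)$ gives $\omega\le(1-\delta/2)\omega_0$, and \eqref{eq:cubic} follows.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:response}
If $\norm h\le\sqrt\delta$, then $\sum_{v\in V(H)}r(v)^2\le C\kappa/\delta$.
\end{lemma}

\begin{proof}
Inequalities between vectors are entrywise. Let $V_0=\bigcup_iV_i$, and let $\one_i$ be the indicator of $V_i$.

\emph{Step 1: eliminating the wires.}
Consider a wire $v=x_0,x_1,\dots,x_\ell=u$. Iterating \eqref{eq:recursion} along it and using $\omega(t)\le t/3$ gives
\begin{align}
\omega(r(v,x_1))&\le\sum_{j=1}^{\ell-1}3^{-j}h_{x_j}+w\,r(u),\label{eq:wire-end}\\
r(x_p)&\le\sum_{j=1}^{\ell-1}3^{-|p-j|}h_{x_j}+3^{-p}r(v)+3^{p-\ell}r(u)\qquad(0<p<\ell).\label{eq:wire-inside}
\end{align}
Each vertex carries at most two ends. So the coefficients in \eqref{eq:wire-inside} form a matrix with bounded row and column sums, and hence with bounded norm. It therefore suffices to bound the norm of $r=(r(v))_{v\in V_0}$.

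For $v\in V_0$, let $\tilde h_v$ be $h_v$ plus the sum $\sum_j3^{-j}h_{x_j}$ from \eqref{eq:wire-end} for each wire end at $v$. For the same reason, $\norm{\tilde h}\le C\norm h$. Let $W(v,u)$ be $w$ times the number of wire ends at $v$ whose opposite end is at $u$. The matrix $W$ is symmetric and $\norm W\le2w$. By \eqref{eq:wire-end}, the contribution of $h_v$ and of the wires at $v$ to \eqref{eq:recursion} is at most $s_v$, where
\[
s=\tilde h+Wr.
\]

\emph{Step 2: averaging within a block.}
Fix $i$. Let $\vec r$ be the vector of responses on the directed edges of $H_i$, and let $R_i$ be the average of its entries. Put $\vec s(u,v)=s_v$. By \eqref{eq:recursion} and \eqref{eq:cubic},
\begin{equation}\label{eq:block}
\vec r\le\vec s+P\Big(\big(1-\tfrac\delta2\big)\vec r-\tfrac1{108}\vec r^{\,3}\Big),
\end{equation}
where $P$ is the non-backtracking walk on $H_i$ and the cube is entrywise. Since $P$ is doubly stochastic, averaging and Jensen's inequality give
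\begin{equation}\label{eq:mean}
\frac\delta2R_i+\frac1{108}R_i^3\le\frac{\langle\one_i,s\rangle}{N_i}.
\end{equation}

Next drop the cubic term in \eqref{eq:block} and iterate $T=\lceil8\log^3N\rceil$ times. Proposition~\ref{prop:block} gives $P^T\vec r\le2R_i$, so
\[
\vec r\le2R_i+J\vec s,\qquad J=\sum_{t<T}\big(1-\tfrac\delta2\big)^tP^t,\qquad\norm J\le\min\{T,2/\delta\}.
\]
For $v\in V_i$, define
\[
f_v=3R_i,\qquad z_v=s_v+\frac13\sum_{x\sim v\text{ in }H_i}(J\vec s)(v,x).
\]
The first inequality of \eqref{eq:recursion} yields $r\le f+z$, and $\norm z\le C\min\{T,1/\delta\}\norm s$. In particular,
\begin{equation}\label{eq:source}
s\le\tilde h+Wf+Wz.
\end{equation}
For large $N$ we have $\norm{Wz}\le CwT\norm s\le\norm s/2$. Hence $\norm s\le C(\norm h+\norm{Wf})$, and
\begin{equation}\label{eq:z}
\norm z\le C\min\{T,1/\delta\}\big(\norm h+\norm{Wf}\big).
\end{equation}

\emph{Step 3: an inequality for each scale.}
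Introduce the rescaled quantities
\[
\xi_i=N_i^{1/4}R_i,\qquad\xi=\max_i\xi_i,\qquad t_i=\delta^{1/2}N_i^{1/4},\qquad\alpha_i=\delta^{-1/2}\norm{\tilde h|_{V_i}}.
\]
By hypothesis, $\sum_i\alpha_i^2\le C$. We bound the three contributions of \eqref{eq:source} to \eqref{eq:mean}. By Cauchy--Schwarz and \eqref{eq:parameters},
\[
\langle\one_i,\tilde h\rangle\le N_i^{1/4}t_i\alpha_i,\qquad
\langle\one_i,Wf\rangle=\sum_j2m_{ij}w\cdot3R_j\le42N_i^{1/4}\xi.
\]
For the third, note that $Wf$ has at most $Lm$ nonzero entries, each at most $6wN^{-1/4}\xi$. Since $w\sqrt{Lm}=O(N^{0.21})$, we get $\norm{Wf}\le\xi$. Then \eqref{eq:z} gives $\norm z\le CT(1+\xi)$. Also $\norm{W\one_i}\le2w\sqrt m=O(N^{0.21})$. For large $N$, therefore,
\[
\langle\one_i,Wz\rangle\le\norm{W\one_i}\,\norm z\le N_i^{1/4}(1+\xi).
\]
Multiplying \eqref{eq:mean} by $N_i^{3/4}$, we arrive at
\begin{equation}\label{eq:scale}
t_i^2\xi_i+\xi_i^3\le C(t_i\alpha_i+\xi+1)\qquad(i\in[L]).
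\end{equation}

\emph{Step 4: summing over the scales.}
Apply \eqref{eq:scale} at an index with $\xi_i=\xi$. Using $t_i^2\xi+\xi^3\ge2t_i\xi^2$ and $\alpha_i\le C$, we obtain
\[
t_i\xi^2+\tfrac12\xi^3\le Ct_i+C(\xi+1).
\]
So either $\xi^2\le C$ or $\xi^3\le2C(\xi+1)$. In both cases $\xi$ is bounded by an absolute constant.

For every $i$ we now have $t_i\xi_i\le Ct_i$, while \eqref{eq:scale} gives $t_i\xi_i\le C(\alpha_i+1/t_i)$. Consequently,
\[
\norm f^2=9\sum_iN_iR_i^2=\frac9\delta\sum_it_i^2\xi_i^2
\le\frac C\delta\sum_i\big(\alpha_i^2+\min\{t_i^2,t_i^{-2}\}\big)\le\frac{C\kappa}\delta.
\]
Finally, \eqref{eq:z} gives $\norm z\le C\delta^{-1}\norm h+CTw\norm f\le C\sqrt{\kappa/\delta}$. Since $0\le r\le f+z$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Extend $\beta$ and $b$ by zero to all of $H$. We have $\norm h\le C\norm b$. By homogeneity, it suffices to prove $\Var_\nu(F)\le C$ when $\norm h=\sqrt{\delta/\kappa}$.

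Let $\nu'\propto e^F\nu$. Then $(\nu,\nu')$ is an admissible pair, so the two laws of $\sigma_v$ are within total variation distance $r(v)$. Conditioning both models on the same value of a spin $\sigma_u$ gives another admissible pair. Hence the two laws of $(\sigma_u,\sigma_v)$ are within distance $r(u)+r(v)$. By Lemma~\ref{lem:response},
\[
|\E_{\nu'}F-\E_\nu F|\le2\sum_vh_vr(v)\le C\norm h\sqrt{\kappa/\delta}=C.
\]
The function $\Lambda(t)=\log\E_\nu e^{t(F-\E_\nu F)}$ is convex and vanishes at zero, so
\[
\Lambda(1)\le\Lambda'(1)=\E_{\nu'}F-\E_\nu F\le C.
\]
Replacing $b$ by $-b$ gives $\Lambda(-1)\le C$. The inequality $x^2\le e^x+e^{-x}$ completes the proof.
\end{proof}

It remains to return to the hardcore model.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\lambda=1-\delta$. If $\lambda<1/20$, then $\lambda<\lambda_c(18)/2$, and Proposition~\ref{prop:CJ} gives the constant $5$. Assume from now on that $\lambda\ge1/20$.

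After any pinning, the non-deterministic coordinates follow $\mu_{G',\lambda}$ for an induced subgraph $G'$ of $G$. Let $X\sim\mu_{G',\lambda}$ and $\sigma=\sigma(X)$. Let $U$ be the set of $v$ such that $A_v$ meets $V(G')$. Outside $U$, all spins equal $-1$.

Call each set $A_v\cup B_v\cup D_v$, and each pair of connectors, a \emph{gadget}. The total weight of the independent sets with a given $\sigma$ factorizes over the gadgets. The gadget of $v\in U$ contributes a positive function of $\sigma_v$. An edge $uv$ with $j\le2$ connectors in $G'$ contributes
\[
(1+\lambda)^{j(1-\sigma_u)(1-\sigma_v)/4}.
\]
Thus $\sigma_U$ follows an Ising model on $H[U]$ with couplings $\beta_{uv}=\frac j4\log(1+\lambda)$. These satisfy \eqref{eq:couplings}, since
\[
\tanh\beta_{uv}\le\frac\lambda{2+\lambda}=\frac{1-\delta}{3-\delta}\le\frac13\Big(1-\frac\delta2\Big).
\]

Let $a$ be a vector indexed by $V(G')$. Given $\sigma$, the gadgets are independent and have bounded size, so $\Var(\langle a,X\rangle\mid\sigma)\le C\norm a^2$. The conditional law of a vertex gadget depends only on $\sigma_v$, and that of an edge gadget only on $(\sigma_u,\sigma_v)$. Since $H$ has bounded degree, $\E[\langle a,X\rangle\mid\sigma]$ is a constant plus a function $F$ as in Lemma~\ref{lem:variance}, with $\norm b\le C\norm a$. The law of total variance gives
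\[
\Var\langle a,X\rangle\le\frac{C\kappa}\delta\norm a^2.
\]
Every vertex of $G'$ is occupied with probability between $\lambda(1+\lambda)^{-19}$ and $1/2$. Its variance is therefore at least a positive absolute constant, and \eqref{eq:SI-var} follows.
\end{proof}

\subsection{Lower bound}

We first check that the encoding is exact at fugacity $1$.

\begin{lemma}\label{lem:encoding}
If $I\sim\mu_{G,1}$, then $\sigma(I)\sim\nu_H$.
\end{lemma}

\begin{proof}
The gadget of $v$ has $(2^{d_v+1}-1)2^{d_v}$ independent sets that meet $A_v$. Those avoiding $A_v$ are the $2^{d_v+1}-1$ independent sets of $K_{d_v,d_v}$. The number of $I$ with $\sigma(I)=\sigma$ is therefore proportional to
\[
\prod_v2^{d_v(1+\sigma_v)/2}\prod_{uv\in E(H)}2^{(1-\sigma_u)(1-\sigma_v)/2}=\prod_{uv\in E(H)}2^{(3+\sigma_u\sigma_v)/2}.\qedhere
\]
\end{proof}

Next we choose the wires by a first moment argument.

\begin{lemma}\label{lem:wiring}
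For some good choice of ends, $\nu_H(|Y|\le1)\le2e^{7-L}$.
\end{lemma}

\begin{proof}
Let $\nu_0=\nu_{H_1}\otimes\dots\otimes\nu_{H_L}$. Every edge $xx'$ has Ising weight proportional to $1+\frac13\sigma_x\sigma_{x'}$. Summing over the internal spins of a wire with ends $u,v$ leaves a factor proportional to $1+w\sigma_u\sigma_v$. Hence $\nu_H(|Y|\le1)=Z'/Z$, where
\[
\Pi(\sigma)=\prod_{\text{wires }(u,v)}(1+w\sigma_u\sigma_v),\qquad
Z=\sum_\sigma\nu_0(\sigma)\Pi(\sigma),\qquad
Z'=\sum_{\sigma:\,|Y|\le1}\nu_0(\sigma)\Pi(\sigma).
\]

Choose all ends independently and uniformly in their blocks, and let $\E$ denote expectation over this choice. Write $\bar\sigma_i=N_i^{-1/4}y_i\in[-1,1]$ for the average spin in $V_i$. Then
\[
\E\,\Pi(\sigma)=\prod_{i,j}(1+w\bar\sigma_i\bar\sigma_j)^{m_{ij}}.
\]
The definition of $m_{ij}$ gives $m_{ij}w\bar\sigma_i\bar\sigma_j\le6y_iy_j/L+w$. So $\E\,\Pi(\sigma)\le\exp(6Y^2/L+L^2w)$, and since $L^2w\le1$,
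\begin{equation}\label{eq:Zprime}
\E Z'\le e^7.
\end{equation}
With $\nu_0$-probability at least $5^{-L}$, all the $y_i$ are at least $1$. For such $\sigma$ we have $m_{ij}w\bar\sigma_i\bar\sigma_j\ge6/L$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we get $\E\,\Pi(\sigma)\ge e^{3L}$. Therefore
\begin{equation}\label{eq:Z}
\E Z\ge5^{-L}e^{3L}\ge e^L.
\end{equation}

We claim that good choices account for at least half of $\E Z$. Fix $\sigma$, and reweight the law of the ends by $\Pi(\sigma)/\E\,\Pi(\sigma)$. The wires remain independent. The law of each has density at most $(1+w)/(1-w)\le2$ with respect to its original law. So three given ends in one block coincide with probability at most $8/N^2$, and the choice fails to be good with probability at most
\[
8Lm^3/N^2=O(N^{-0.175})\le1/2.
\]
Summing over $\sigma$ proves $\E[Z\,\one_{\mathrm{good}}]\ge\frac12\E Z$. By \eqref{eq:Zprime} and \eqref{eq:Z}, some good choice has
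\[
\frac{Z'}Z\le\frac{\E[Z'\,\one_{\mathrm{good}}]}{\E[Z\,\one_{\mathrm{good}}]}\le2e^{7-L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the ends from Lemma~\ref{lem:wiring}, and let $S$ be the set of independent sets with $Y>0$. By Lemma~\ref{lem:encoding}, the law of $Y$ under $\mu_{G,1}$ is symmetric and gives $[-1,1]$ mass at most $2e^{7-L}$. Isolated vertices do not affect this law. In particular, $1/4\le\mu_{G,1}(S)\le1/2$ for large $N$.

One Glauber step changes at most one spin $\sigma_v$, so it changes $Y$ by at most $2N^{-3/4}\le1$. A step that leaves $S$ must therefore start from $|Y|\le1$. Thus $Q(S)\le2e^{7-L}$, and Fact~\ref{fact:bottleneck} applies.
\end{proof}

\section{Nearly Optimal Exponent for General Distributions}

In this section we prove Theorem~\ref{thm:general}. Let $p_0=M/n\le1/20$. Draw a parameter $p$ that equals $0$ with probability $1/2$, and otherwise has density proportional to $p^{\rho-2}$ on $[0,p_0]$. Let $\mu$ be the law of $n$ coordinates that are independent $\mathrm{Bernoulli}(p)$ variables given $p$.

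\begin{lemma}\label{lem:pairwise}
For every $\delta\in(0,1)$, every pinning $\tau$, and all distinct unpinned $i,j$,
\[
0\le\Psi_{((1-\delta)*\mu)^\tau}(i,j)\le\frac1{n-1}\min\Big\{\rho\,\frac{1-\delta}\delta,\,M\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Summing Lemma~\ref{lem:pairwise} over $j$ gives the $\ell_\infty$-spectral independence constant. Applying it to pinnings of all but two coordinates gives Dobrushin's condition, since $\rho(1-\delta)/\delta\le1/2$ for $\delta\ge2\rho/(2\rho+1)$.

Let $S$ be the set of nonzero vectors. We have $\Pr[p\ge p_0/2]\ge1/4$, so $\frac14(1-e^{-1/2})\le\mu(S)\le\frac12$. To leave $S$, the chain must be at a vector with a single $1$ and must select that coordinate. Hence
\[
Q(S)\le\frac{\mu(|x|=1)}n\le\frac{\rho-1}{p_0^{\rho-1}}\int_0^\infty p^{\rho-1}e^{-(n-1)p}\,dp=O_\rho\Big(\frac1{nM^{\rho-1}}\Big).
\]
Fact~\ref{fact:bottleneck} gives the second item.
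\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairwise}]
Suppose that $\tau$ fixes $a$ ones and $b$ zeros. The tilted and pinned law is again a mixture. The law of $p$ is reweighted by
\[
p^a(1-p)^b(1-\delta p)^{n-a-b},
\]
and given $p$, the free coordinates are independent Bernoulli variables with mean
\[
q=\frac{(1-\delta)p}{1-\delta p}\le p_0.
\]
With expectations taken under the reweighted law, the influence is
\begin{equation}\label{eq:mixture}
\Psi(i,j)=\frac{\Var(q)}{\E q\,(1-\E q)}\in\Big[0,\frac{\E q^2}{\E q}\Big].
\end{equation}
In particular $\Psi(i,j)\le p_0\le M/(n-1)$. For the other bound we consider two cases.

\emph{Case $a=0$.}
The atom at zero does not affect $\E q^2/\E q$. Put $\gamma=\delta/(1-\delta)$, so that
\[
p=\frac{q}{(1-\delta)(1+\gamma q)},\qquad1-\delta p=\frac1{1+\gamma q},\qquad1-p=\frac{1-q}{1+\gamma q}.
\]
Changing variables shows that $\E q^2/\E q$ is the mean of the density proportional to
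\[
q^{\rho-1}(1+\gamma q)^{-(n+\rho)}\cdot(1-q)^b\,\one[q\le q(p_0)].
\]
The factor after the dot is non-increasing in $q$, so removing it can only increase the mean. Evaluating two beta integrals, we find
\[
\frac{\E q^2}{\E q}\le\frac{\int_0^\infty q^{\rho}(1+\gamma q)^{-(n+\rho)}\,dq}{\int_0^\infty q^{\rho-1}(1+\gamma q)^{-(n+\rho)}\,dq}=\frac\rho{\gamma(n-1)},
\]
as required.

\emph{Case $a\ge1$.}
Now there is no atom, and $p$ has a density $\pi$ on $[0,p_0]$. It satisfies $(p(1-p)\pi)'=-\varphi\pi$, where
\[
\varphi(p)=-(\rho-1+a)(1-p)+(b+1)p+(n-a-b)\,\delta\,\frac{p(1-p)}{1-\delta p}.
\]
The derivative of the last fraction is $(1-2p+\delta p^2)/(1-\delta p)^2\ge1-2p_0$. Hence $\varphi'\ge(1-2p_0)n\delta$, and integration by parts gives
\[
(1-2p_0)n\delta\Var(p)\le\Cov(p,\varphi(p))=\E[p(1-p)]-(p_0-\E p)\,p_0(1-p_0)\pi(p_0)\le\E p.
\]
The map $p\mapsto q$ has Lipschitz constant at most $(1-\delta)/(1-p_0)^2$. Also $\E q\ge(1-\delta)\E p$ and $1-\E q\ge1-p_0$. Substituting into \eqref{eq:mixture},
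\[
\Psi(i,j)\le\frac{1}{(1-2p_0)(1-p_0)^5}\cdot\frac{1-\delta}{n\delta}\le\frac{2(1-\delta)}{n\delta}.
\]
This suffices because $\rho\ge2$.
\end{proof}

We finish by comparing the example with the exact constant in Proposition~\ref{prop:CJ}.

\begin{lemma}\label{lem:compare}
In the notation of Proposition~\ref{prop:CJ}, for all $\delta\in(0,1)$,
\[
1+\rho_\Delta\frac{1-\delta}\delta\le\frac{1+\hat x}{1-d\hat x}.
\]
\end{lemma}

\begin{proof}
Let $u=1/\hat x>d$ and $\psi(t)=(t-1)^{d+1}t^{-d}$. Then $\psi(u)=1/\lambda$ and $\psi(d)=1/\lambda_c(\Delta)$. We have $\psi'(d)/\psi(d)=2/(d-1)$, and $\psi''(t)=d(d+1)(t-1)^{d-1}t^{-d-2}>0$ for $t>1$. By convexity,
\[
\frac\delta{1-\delta}=\frac{\psi(u)}{\psi(d)}-1\ge\frac{2(u-d)}{d-1}.
\]
Since $\rho_\Delta=2(d+1)/(d-1)$, this gives
\[
1+\rho_\Delta\frac{1-\delta}\delta\le1+\frac{d+1}{u-d}=\frac{1+\hat x}{1-d\hat x}.\qedhere
\]
\end{proof}

\appendix

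\section{Proof of Proposition~\ref{prop:localization}}\label{app}

The argument is that of \cite{CE22,CCYZ25}. For $X\sim\mu$, the relaxation time is the least constant such that $\Var_\mu(f)\le\Trel(\mu)\,\mathcal E_\mu(f)$ for all $f$, where
\[
\mathcal E_\mu(f)=\frac1n\sum_{i=1}^n\E\Var(f(X)\mid X_{-i}).
\]

\begin{proof}
Reveal each coordinate with $X_i=1$ at an independent uniform time in $[0,1]$. Let $\pi_t$ be the conditional law of $X$ at time $t$. It equals $(1-t)*\mu$ with the revealed coordinates pinned to $1$.

An unrevealed coordinate $i$ is revealed at rate $p_i/(1-t)$, where $p_i=\E_{\pi_t}X_i$. When this happens, the martingale $\E_{\pi_t}f$ jumps by $\Cov_{\pi_t}(f,X_i)/p_i$. Thus $\mathcal V(t)=\E\Var_{\pi_t}(f)$ satisfies
\[
-\mathcal V'(t)=\frac1{1-t}\,\E\sum_i\frac{\Cov_{\pi_t}(f,X_i)^2}{p_i}\le\frac{\E\,\Sigma_t}{1-t},
\qquad\Sigma_t:=\sum_i\frac{\Cov_{\pi_t}(f,X_i)^2}{\Var_{\pi_t}(X_i)},
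\]
with sums over the non-deterministic coordinates. Put $a_i=\Cov_{\pi_t}(f,X_i)/\Var_{\pi_t}(X_i)$. By Cauchy--Schwarz and \eqref{eq:SI-var},
\[
\Sigma_t^2=\Cov_{\pi_t}(f,\langle a,X\rangle)^2\le\Var_{\pi_t}(f)\,K(t)\,\Sigma_t.
\]
Hence $-\mathcal V'(t)\le K(t)\mathcal V(t)/(1-t)$, and so
\[
\Var_\mu(f)\le\exp\Big(\int_0^\theta\frac{K(t)}{1-t}\,dt\Big)\mathcal V(\theta).
\]
Finally, $\mathcal V(\theta)\le2n\,\E\,\mathcal E_{\pi_\theta}(f)\le2n\,\mathcal E_\mu(f)$. The first inequality is the hypothesis at $\theta$. The second holds because further conditioning cannot increase an expected conditional variance.
\end{proof}

\end{document}
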